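\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\fat}{\mathtt{fat}}
\newcommand{\Ex}{\mathop{\mathbb{E}}}
\renewcommand{\Pr}{\mathop{\mathbb{P}}}

\title{Talagrand's entropy problem at the optimal scale}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A binary class of VC dimension $d$ has covering numbers $(1/\eps)^{O(d)}$.
Mendelson and Vershynin solved Talagrand's entropy problem by proving a bound of
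the same form for bounded real-valued classes. There $d$ is the fat-shattering
dimension at a scale $\gamma$, and the covering radius is a large multiple of
$\gamma$. The smallest radius that this dimension can control is $\gamma/2$.
Alon, Hanneke, Moran, and Waknine recently obtained quasipolynomial covers at
radius $\gamma/2+\eps$ and asked whether polynomial covers exist there.

We show that they do. For every $1\le p<\infty$, the $\ell_p$ entropy at radius
$\gamma/2+\eps$ is $O(p^2d\log(e/\eps))$. The radius is optimal, and so is the
dependence on each of $d$, $\eps$, and $p$. We also prove a version without a
boundedness assumption, which brings the entropy theorem of Rudelson and
Vershynin to the optimal scale, and we determine the optimal scale for Euclidean
packings. Earlier bounds at this scale rest on covers of partial binary classes,
for which a squared logarithm is necessary. We get past this obstacle with a
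weighted count of nearly shattered tuples, which makes the costs of successive
refinements of a cover telescope.
\end{abstract}

\section{Introduction}

Many arguments in probability and learning begin by replacing an infinite family
of functions with a finite one. How large must the finite family be? We view
functions on $n$ points as vectors, and measure distances by the normalized norms
\[
\|v\|_p=\Big(\frac1n\sum_{i=1}^n|v_i|^p\Big)^{1/p},\qquad 1\le p<\infty .
\]
For a nonempty $V\subseteq\R^n$, let $N_p(V,R)$ be the least number of closed
balls of radius $R$, with arbitrary centers, whose union contains $V$. Its
logarithm is the \emph{entropy} of $V$. The bounds that matter for
distribution-free statistics are those that do not grow with $n$.

\paragraph{Binary-valued functions.}
For $V\subseteq\{0,1\}^n$ of VC dimension $d$, Haussler \cite{Hau95} proved that
$N_1(V,\eps)\le(C/\eps)^d$. Thus a binary class that shatters no large set has
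the covering numbers of a $d$-dimensional body.

\paragraph{Real-valued functions.}
A set $I\subseteq[n]$ is \emph{$\gamma$-shattered} by $V$ if there are levels
$(\theta_i)_{i\in I}$ such that, for each $y\in\{-1,+1\}^I$, some $v\in V$
satisfies $y_i(v_i-\theta_i)\ge\gamma/2$ for all $i\in I$. The
\emph{fat-shattering dimension} $\fat_\gamma(V)$ is the largest size of such a
set. Talagrand's entropy problem asks for the analogue of the binary bound in
terms of this dimension. Mendelson and Vershynin \cite{MV03} solved it: for
$V\subseteq[-1,1]^n$,
\[
\log N_2(V,C\gamma)\le C\,\fat_\gamma(V)\log(e/\gamma),\qquad 0<\gamma<1 .
\]
Rudelson and Vershynin \cite{RV06} removed the logarithm when $\fat_t(V)$ decays
regularly with $t$.

Both theorems lose a constant factor in the radius. This loss cannot be absorbed
into the other constants, since the dimension may drop from $n$ to $0$ under an
arbitrarily small change of scale. The open cube $(-\gamma/2,\gamma/2)^n$ is an
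example. It has $\fat_\gamma=0$, while its entropy is linear in $n$ at every
radius below $\gamma/2$. So $\gamma/2$ is the best radius one can hope for.

Aiyer, Mansour, Moran, Shao, and Waknine \cite{AMMSW26} reached radius
$\gamma/2+\eps$ in $\ell_\infty$, with a bound depending on $n$, and asked for the
optimal bounds in the other $\ell_p$ metrics. Alon, Hanneke, Moran, and Waknine
\cite{AHMW26} proved
\[
\log N_2(V,\gamma/2+\eps)=O\big(\fat_\gamma(V)\log^3(e/\eps)\big)
\]
and deduced uniform convergence at the optimal rate and scale. They asked whether
one logarithm is enough \cite[Section~2.2.2]{AHMW26}. Their covers are built from
covers of partial binary classes, and they showed that for such classes a squared
logarithm is necessary.

\paragraph{Our contribution.}
One logarithm is enough.

\begin{theorem}[Main result]\label{thm:main}
Let $V\subseteq[-1,1]^n$, let $\gamma>0$, and put $d=\fat_\gamma(V)$. For all
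$1\le p<\infty$ and $\eps\in(0,1)$,
\[
\log N_p\Big(V,\frac\gamma2+\eps\Big)\le C\,p^2\,d\,\log\frac e\eps .
\]
Conversely, let $d\ge1$ and $\gamma\in(0,1/2]$.
\begin{enumerate}
\item[(i)] For every $\eps\le\eps_0$ there are $n$ and $V\subseteq[-1,1]^n$ with
$\fat_\gamma(V)=d$ such that $\log N_p(V,\gamma/2+\eps)\ge c\,d\log(1/\eps)$ for
all $p\ge1$.
\item[(ii)] For every $p\ge p_0$ there are $n$ and $V\subseteq[-1,1]^n$ with
$\fat_\gamma(V)=d$ such that $\log N_p(V,3\gamma/4)\ge c\,p^2d$.
\end{enumerate}
Here $C,c,\eps_0,p_0$ are positive universal constants.
\end{theorem}

Taking $p=2$ and $\eps=\gamma/2$ gives the Mendelson--Vershynin theorem, which our
proof does not use. Table~\ref{tab} compares the bounds.

\begin{table}[ht]
\centering\small
\begin{tabular}{llll}
\toprule
Reference & Metric & Radius & Entropy\\
\midrule
Mendelson and Vershynin \cite{MV03} & $\ell_2$ & $C\gamma$ & $O(d\log(e/\gamma))$\\
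Aiyer et al.\ \cite{AMMSW26} & $\ell_\infty$ & $\gamma/2+\eps$ & $O(d\log(e/\eps)\log^2(en))$\\
Alon et al.\ \cite{AHMW26} & $\ell_2$ & $\gamma/2+\eps$ & $O(d\log^3(e/\eps))$\\
Theorem~\ref{thm:main} & $\ell_p$ & $\gamma/2+\eps$ & $O(p^2d\log(e/\eps))$\\
\bottomrule
\end{tabular}
\caption{Entropy of a family $V\subseteq[-1,1]^n$ with $\fat_\gamma(V)=d$.}
\label{tab}
\end{table}

The assumption $V\subseteq[-1,1]^n$ can be replaced by the dimensions at larger
scales.

\begin{theorem}[Scale-invariant form]\label{thm:free}
For every $V\subseteq\R^n$, $\gamma>0$, $\eta\in(0,1)$, and $1\le p<\infty$,
\[
\log N_p\Big(V,(1+\eta)\frac\gamma2\Big)\le
Cp^2\Big(\fat_\gamma(V)\log\frac e\eta+\int_\gamma^\infty\fat_t(V)\,\frac{dt}t\Big).
\]
\end{theorem}

Suppose, as in \cite{RV06}, that $\fat_{at}(V)\le\frac12\fat_t(V)$ for some $a>1$
and all $t\ge\gamma$. Then the right-hand side is
$O(p^2\fat_\gamma(V)\log(ea/\eta))$. Hence the Rudelson--Vershynin bound, which
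has no factor $\log(1/\gamma)$, also holds at every radius $(1+\eta)\gamma/2$.

Entropy is often defined by packings. Two typical vertices of a cube of side
$\gamma$ are at $\ell_2$ distance about $\gamma/\sqrt2$, so below this separation
no bound independent of $n$ is possible. Above it, the bound is again polynomial.

\begin{corollary}[Packings]\label{cor:pack}
Let $V\subseteq[-1,1]^n$ have $\fat_\gamma(V)=d\ge1$, and let $\eps\in(0,1)$. A
subset of $V$ with pairwise $\ell_2$ distances at least $\gamma/\sqrt2+\eps$ has
at most $(e/\eps)^{Cd}$ elements.
\end{corollary}

Two points remain open. Our lower bounds treat $p$ and $\eps$ separately, and we
do not know whether the product $p^2\log(1/\eps)$ is needed when both factors are
large. We also do not determine the best constant in the exponent, as Haussler
did for binary classes.

Section~\ref{sec:tools} states the tools, Section~\ref{sec:overview} explains how
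they fit together, and Section~\ref{sec:proofs} contains the proofs.

\section{Technical contributions}\label{sec:tools}

A \emph{partial class} is a family of functions with values in $\{-1,+1,\star\}$,
where $\star$ means undefined. Its VC dimension is the largest size of a set on
which it realizes all $\pm1$ labelings \cite{Lon01,AHHM21}.

Throughout this section, $V\subseteq[-1,1]^n$ is finite, $d=\fat_\gamma(V)\ge1$,
and $r=\gamma/2$, so that $r\le1$. We fix $p\ge1$, $\eps\in(0,1)$, and a
probability distribution $\pi$ with support $V$. For nonempty $B\subseteq V$, we
write $\pi_B$ for $\pi$ conditioned on $B$.

\subsection{Thresholds and wide sets}

We first encode $V$ as one partial class, by the thresholding familiar from
\cite{BL98,Lon01,AMMSW26}. Let $\X=[n]\times[-1,1]$, and let $\lambda$ be the
product of the uniform distribution on $[n]$ and Lebesgue measure. For $v\in V$
and a \emph{center} $u\in[-1,1]^n$, define
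\[
f_v(i,\theta)=\begin{cases}+1,&v_i\ge\theta+r,\\-1,&v_i\le\theta-r,\\
\star,&\text{otherwise,}\end{cases}
\qquad
h_u(i,\theta)=\begin{cases}+1,&\theta<u_i,\\-1,&\theta\ge u_i.\end{cases}
\]
Two points with the same first coordinate cannot be shattered, so
$\{f_v:v\in V\}$ has VC dimension at most $d$.

Let $\nu_u$ be the measure with density $p(r+|\theta-u_i|)^{p-1}$ with respect to
$\lambda$. Note that $\nu_u\le6^p\lambda$. The \emph{error set} of $v$ is
$D_u(v)=\{x\in\X:f_v(x)=-h_u(x)\}$. In coordinate $i$ it is an interval of length
$(|v_i-u_i|-r)_+$ with an endpoint at $u_i$. Its measure is therefore the
\emph{excess}
\[
e_u(v):=\nu_u(D_u(v))=\frac1n\sum_{i=1}^n\big(|v_i-u_i|^p-r^p\big)_+ .
\]
In particular, $e_u(v)\le\eps^p$ implies $\|v-u\|_p\le r+\eps$.

Call a nonempty $B\subseteq V$ \emph{wide} if
$\Ex_{v\sim\pi_B}\|v-c\|_p^p\ge r^p$ for every $c\in\R^n$. Let
\[
W_u(B)=\Big\{x\in\X:\Pr_{v\sim\pi_B}[f_v(x)=h_u(x)]<\tfrac14\Big\}
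\]
be the set of points at which few members of $B$ confirm the label of the center.
Each $f_v$ is undefined on a band around $v$, but the members of a wide set
together fill almost all of this band.

\begin{lemma}[Wide sets confirm their centers]\label{lem:wide}
If $B$ is wide and $e_u(v)\le\delta$ for all $v\in B$, then
$\nu_u(W_u(B))\le2\cdot100^p\,\delta$.
\end{lemma}

General partial classes have no such property. This lemma is what lets us go
below their squared logarithm.

\subsection{Nearly shattered tuples}

The number of shattered sets serves as a potential in Pajor's form of the
Sauer--Shelah lemma \cite{Paj85}, in the entropy bounds of
\cite{ABCH97,MV03,RV06}, and in the disambiguation algorithm of \cite{AHHM21}. We
use a variant in which each labeling must be realized by a set of substantial
mass, and a few labels may be missed. Fix a parameter $\kappa\in(0,1]$.

\begin{definition}
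A tuple $(x_1,\dots,x_k)\in\X^k$ is \emph{nearly shattered} by $A\subseteq V$ if
there are \emph{witnesses} $B_y\subseteq A$ and $J_y\subseteq[k]$, one pair for
each $y\in\{-1,+1\}^k$, such that
\[
\pi(B_y)\ge4^{-k}\kappa,\qquad
f_v(x_j)=y_j\ \text{ for } v\in B_y,\ j\notin J_y,\qquad
2^{-k}\sum_y|J_y|\le\frac k{40}.
\]
Let $G_k(A)$ be the set of these tuples. The \emph{weight} of $A$ is
\[
w(A)=\sum_{k\ge0}\frac{m^k}{k!}\,\lambda^k(G_k(A)),\qquad m=10d\,(6/\eps)^p ,
\]
where the empty tuple has measure $1$.
\end{definition}

We use the weight under the following hypothesis:
\begin{equation}\label{H}\tag{W}
\text{every } B\subseteq V \text{ with } \pi(B)\ge4^{-10d}\kappa \text{ is wide.}
\end{equation}
Put $\Lambda=41\cdot100^p$.

\begin{lemma}[Weight inequality]\label{lem:weight}
The weight is monotone under inclusion, $w(A)\ge1$ whenever $\pi(A)\ge\kappa$, and
$w(V)\le(2e(6/\eps)^p)^{10d}$. Moreover, assume \eqref{H}, let $\delta\ge\eps^p$,
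and suppose that $e_u(v)\le\delta$ for all $v\in A$. Then the sets
$A_x=\{v\in A:x\in D_u(v)\}$ satisfy
\begin{equation}\label{eq:weight}
\int_\X w(A_x)\,d\nu_u(x)\le\Lambda\delta\,w(A).
\end{equation}
\end{lemma}

For comparison, $\int\pi(A_x)\,d\nu_u=\delta\,\pi(A)$ when all excesses equal
$\delta$. So revealing a random error of a random member of $A$ reduces the weight
at least as much as the mass, on average and up to the factor $\Lambda$.

\subsection{Locating the errors}

The last tool says that revealing $O(d)$ random errors locates a constant
fraction of the others. Put $t=1000d$.

\begin{lemma}[Locating errors]\label{lem:locate}
Assume \eqref{H}. Let $\eps^p\le\delta\le1$, let $0<\rho\le\delta$, and let
$U\subseteq\X$ be measurable. Let $A\subseteq V$ be nonempty, with
$e_u(v)\le\delta$ and $\nu_u(D_u(v)\setminus U)\le\rho$ for all $v\in A$. Then
there are sets $A'\subseteq B\subseteq A$ such that
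\begin{enumerate}
\item[(a)] $\nu_u\big(D_u(v)\setminus(U\cup W_u(B))\big)\le3\rho/4$ for all $v\in A'$;
\item[(b)] $\displaystyle \pi(A')\ge\frac1{32}\Big(\frac{\rho}{4\cdot6^p}\Big)^t\pi(A)$;
\item[(c)] $\displaystyle \frac{w(A')}{\pi(A')}\le32\Big(\frac{2\Lambda\delta}\rho\Big)^t\,\frac{w(A)}{\pi(A)}$.
\end{enumerate}
\end{lemma}

The loss in (b) grows as $\rho$ tends to zero. The loss in (c) depends on $\rho$
only through $\delta/\rho$.

\section{Proof Overview}\label{sec:overview}

\subsection{Lower bounds}

For the dependence on $\eps$, we add a cube of side just under $\gamma$ to a
binary class with large entropy. The cube does not change $\fat_\gamma$, and it
uses up nearly $\gamma/2$ of the radius. What is left must approximate the binary
class to within $O(\eps)$.

For the dependence on $p$, we give a partial class the values $\pm0.9\gamma$ and
$0$. A cover at radius $3\gamma/4$ then recovers all but an $e^{-\Omega(p)}$
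fraction of the labels, and the lower bound of \cite{AHMW26} for partial classes
applies.

\subsection{Upper bound}

Take $p=2$ for this discussion. As in \cite{AHMW26}, we construct a fractional
cover and then round it. By duality, it is enough to show that every distribution
$\pi$ on $V$ gives mass $\eps^{O(d)}$ to some ball of radius $r+\eps$. Suppose it
does not. Then every set of non-negligible mass is wide, so \eqref{H} holds.

We maintain a set $A$ and a center $u$, and lower the excess by a constant factor
in each of $O(\log(1/\eps))$ phases. In a phase with excess $\delta$, a few
applications of Lemma~\ref{lem:locate} confine most errors to a set $U$ that does
not depend on $v\in A$. By Lemma~\ref{lem:wide}, $U$ has measure $O(\delta)$. It
therefore suffices to approximate the partial class on $U$ to \emph{constant}
relative accuracy, which costs a factor $e^{O(d)}$ in mass.

One phase may reduce the mass by a factor $\delta^{O(d)}$, and multiplying these
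losses would give a squared logarithm. We track the ratio $\pi(A)/w(A)$ instead.
It starts at $\eps^{O(d)}$ and loses only a factor $e^{O(d)}$ per phase. Since
$w(A)\ge1$, the final set has mass $\eps^{O(d)}$. It lies in a ball of radius
$r+\eps$, which is a contradiction.

\section{Proofs}\label{sec:proofs}

The letters $C,c$ denote positive universal constants whose values may vary. We
use three known results. The first is the Sauer--Shelah lemma \cite{Sau72}: on a
tuple of at most $k$ points, where $k\ge d\ge1$, a partial class of VC dimension
at most $d$ realizes at most $(ek/d)^d$ labelings by $\pm1$. The other two are as
follows.

\begin{theorem}[{\cite[Theorem~2.4]{AHMW26}}]\label{thm:partial}
Call a family $\mathcal H$ of $\pm1$-valued functions on a finite set a
\emph{$\beta$-disambiguation} of a partial class $\mathcal F$ if each
$f\in\mathcal F$ has some $h\in\mathcal H$ with $f=-h$ on at most a $\beta$
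fraction of the points. For $\beta\le1/2$, every partial class of VC dimension at
most $d$ has a $\beta$-disambiguation of size at most $\exp(Cd\log^2(1/\beta))$.
For all $d\ge1$ and $\beta\le c$, there is a partial class of VC dimension $d$
whose $\beta$-disambiguations all have size at least $\exp(cd\log^2(1/\beta))$.
\end{theorem}

The lower bound rests on a construction of Pabbaraju \cite{Pab26}. The upper bound
also holds for a finite partial class under any probability measure. To see this,
partition the space into the $N$ atoms on which all members of the class are
constant, and replace an atom of measure $a$ by $\lceil Na\rceil$ equal pieces.
There are at most $2N$ pieces, each of measure at most $1/N$, so a
$(\beta/2)$-disambiguation on the pieces has error at most $\beta$. The measures
we use are nonatomic, so the pieces exist.

\begin{lemma}[{\cite{BCT25}; see \cite[Lemma~4.1]{AHMW26}}]\label{lem:net}
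Let $\mathcal F$ be a partial class of VC dimension at most $D$, and suppose that
some distribution gives mass at least $a>0$ to $f^{-1}(+1)$ for each
$f\in\mathcal F$. Then some set of at most $1+C(D/a)\log(e/a)$ points meets
$f^{-1}(\{+1,\star\})$ for each $f\in\mathcal F$.
\end{lemma}

\subsection{Thresholds and wide sets}

Let $\varphi(s)=(r+s)^p-r^p=\int_0^sp(r+z)^{p-1}dz$. An interval of length $s$ in
coordinate $i$ with an endpoint at $u_i$ has $\nu_u$-measure $\varphi(s)/n$. A
change of variables gives $\varphi(s)\le2^p\varphi(s/2)$.

\begin{proof}[Proof of Lemma~\ref{lem:wide}]
We start with one coordinate. Let $\xi$ be a bounded random variable, and let
$z=(|\xi|-r)_+$. We claim that if $s=0$, or if $s>0$ and $\Pr[\xi>r-s]\le1/4$, then
\begin{equation}\label{eq:one}
\min_{c\in\R}\Ex|\xi-c|^p\le r^p+2^p\,\Ex\varphi(z)-50^{-p}\varphi(s).
\end{equation}
We always have $\Ex|\xi|^p\le r^p+\Ex\varphi(z)$, which settles the case $s=0$.
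If $s\ge4r$, then $z\ge s/2$ with probability at least $3/4$. Hence
$\Ex\varphi(z)\ge\frac342^{-p}\varphi(s)$, and $c=0$ again satisfies
\eqref{eq:one}.

Now let $0<s<4r$. Put $b=s/(8p)$ and $a=pb/r\le1/2$, and let $\xi'$ be $\xi$
clipped to $[-r,r]$. With probability at least $3/4$ we have $\xi'\le r-s/2$, and
then $|\xi'+b|\le r-b$. In all cases $|\xi'+b|\le r+b$. Since $e^{-a}\le1-3a/4$ and
$e^a\le1+3a/2$,
\[
\Ex|\xi'+b|^p\le r^p\Big(\tfrac34e^{-a}+\tfrac14e^{a}\Big)
\le r^p-\tfrac3{128}\,s\,r^{p-1}\le r^p-50^{-p}\varphi(s).
\]
The last step uses $\varphi(s)\le ps(5r)^{p-1}$ and $128p\le15\cdot10^p$. As
$|\xi-\xi'|=z$ and $|\xi'+b|\le2r$, convexity gives
\[
|\xi+b|^p-|\xi'+b|^p\le(2r+z)^p-(2r)^p\le2^p\varphi(z).
\]
This proves \eqref{eq:one}, with $c=-b$.

In coordinate $i$, the set $W_u(B)$ consists of an interval of some length $s_i^-$
ending at $u_i$ and an interval of some length $s_i^+$ starting at $u_i$. Let
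$\xi=v_i-u_i$ for $v\sim\pi_B$. If $s_i^->0$, then $\Pr[\xi>r-s_i^-]\le1/4$. If
$s_i^+>0$, then $\Pr[-\xi>r-s_i^+]\le1/4$. So \eqref{eq:one} applies to $\xi$ or to
$-\xi$ with $s_i=\max(s_i^-,s_i^+)$. Averaging over $i$ and using that $B$ is wide,
\[
r^p\le r^p+2^p\delta-50^{-p}\cdot\frac1n\sum_i\varphi(s_i).
\]
Therefore $\nu_u(W_u(B))\le\frac2n\sum_i\varphi(s_i)\le2\cdot100^p\delta$.
\end{proof}

We will also need to turn an arbitrary labeling of $\X$ back into a center.

\begin{lemma}\label{lem:center}
For every center $u$ and measurable $h\colon\X\to\{-1,+1\}$, there is a center
$u'$ such that $e_{u'}(v)\le2^p\,\nu_u(f_v=-h)$ for all $v\in V$.
\end{lemma}

\begin{proof}
Choose $u'_i\in[-1,1]$ so that $\{i\}\times[-1,u_i']$ has the same $\nu_u$-measure
as the part of $\{i\}\times[-1,1]$ on which $h=+1$. Suppose that
$z=v_i-r-u_i'>0$. Since $f_v=+1$ on $\{i\}\times[-1,v_i-r]$, the measure of
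$\{f_v=-h\}$ in coordinate $i$ is at least $\nu_u(\{i\}\times[u'_i,v_i-r])$. This
interval has a subinterval of length $z/2$ on one side of $u_i$, and the density
of $\nu_u$ is nondecreasing in the distance from $u_i$. So its measure is at least
$\varphi(z/2)/n\ge2^{-p}\varphi(z)/n$, while coordinate $i$ contributes
$\varphi(z)/n$ to $e_{u'}(v)$. The case $v_i+r<u'_i$ is symmetric, and the other
coordinates contribute nothing.
\end{proof}

\subsection{Nearly shattered tuples}

\begin{proof}[Proof of Lemma~\ref{lem:weight}]
Monotonicity is clear. If $\pi(A)\ge\kappa$, then the empty tuple is nearly
shattered, so $w(A)\ge1$.

\emph{Length of a tuple.} Suppose that a tuple of length $k\ge d$ is nearly
shattered. At least $2^{k-1}$ labelings $y$ have $|J_y|\le k/20$. Such a $y$ is
determined by $J_y$, its values on $J_y$, and its values outside $J_y$. There are
at most $2^{0.29k}$ choices for $J_y$, since the binary entropy of $1/20$ is below
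$0.29$. The values outside $J_y$ are realized by a member of $V$. By the
Sauer--Shelah lemma,
\[
2^{k-1}\le2^{0.29k}\cdot2^{0.05k}\cdot(ek/d)^d .
\]
This fails for $k\ge10d$. Hence $G_k(V)$ is empty for $k\ge10d$, and
\[
w(V)\le\sum_{k\le10d}\frac{(2m)^k}{k!}\le\Big(\frac{2em}{10d}\Big)^{10d}
=\big(2e(6/\eps)^p\big)^{10d}.
\]

\emph{Extending a tuple.} Fix $Y\in G_k(A)$ and witnesses $(B_y,J_y)$ for it. Each
$B_y$ is wide, by \eqref{H} and $k<10d$. Let $E_Y$ be the set of points that belong
to $W_u(B_y)$ for more than a $1/20$ fraction of the labelings $y$. By
Lemma~\ref{lem:wide} and Markov's inequality,
\[
\nu_u(E_Y)\le40\cdot100^p\,\delta .
\]
We claim that if $x\notin E_Y$ and $Y\in G_k(A_x)$, then $(Y,x)\in G_{k+1}(A)$.

For the labelings $(y,-h_u(x))$, use witnesses for $Y\in G_k(A_x)$. Every member of
$A_x$ has the label $-h_u(x)$ at $x$, so no new label is missed. For a labeling
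$(y,h_u(x))$ with $x\notin W_u(B_y)$, use $J_y$ and
$\{v\in B_y:f_v(x)=h_u(x)\}$. This set has mass at least $\pi(B_y)/4$. For the
remaining labelings, use $B_y$ and $J_y\cup\{k+1\}$. These form at most a $1/40$
fraction of all $2^{k+1}$ labelings, so the average number of missed labels is at
most $(k+1)/40$. This proves the claim.

\emph{Counting.} The sets $G_k(A)$ and $\{(Y,x):Y\in G_k(A_x)\}$ are finite unions
of products of intervals, so Fubini's theorem applies. Since
$G_k(A_x)\subseteq G_k(A)$ and $\nu_u\le6^p\lambda$, the claim gives
\[
\int\lambda^k(G_k(A_x))\,d\nu_u(x)\le
40\cdot100^p\delta\;\lambda^k(G_k(A))+6^p\,\lambda^{k+1}(G_{k+1}(A)).
\]
Multiply by $m^k/k!$ and sum over $k$. The last term vanishes unless $k+1<10d$, so
its total contribution is at most $6^p(10d/m)\,w(A)=\eps^pw(A)\le\delta\,w(A)$.
This proves \eqref{eq:weight}.
\end{proof}

\subsection{Locating the errors}

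The next proof resamples a function from its posterior distribution, as in the
proofs of the binary packing bound by Haussler \cite{Hau95} and Chazelle
\cite{Cha92}. Here the sample is drawn from the error set of the function.

\begin{proof}[Proof of Lemma~\ref{lem:locate}]
Let $A^*=\{v\in A:\nu_u(D_u(v)\setminus U)>\rho/2\}$. If $\pi(A^*)\le\pi(A)/2$,
take $A'=B=A\setminus A^*$. So assume that $\pi(A^*)>\pi(A)/2$. For each
$v\in A^*$, fix a set $R(v)\subseteq D_u(v)\setminus U$ with $\nu_u(R(v))=\rho/2$.

Draw $v\sim\pi_{A^*}$, and then draw $x_1,\dots,x_t$ independently from $\nu_u$
conditioned on $R(v)$. For $I\subseteq[t]$, put
\[
B_I=\{v'\in A^*:x_j\in R(v')\text{ for all }j\in I\}.
\]
All the sets $R(v')$ have the same measure. Hence the law of $v$ given
$(x_j)_{j\in I}$ is $\pi_{B_I}$, and $(x_j)_{j\in I}$ has density
$(2/\rho)^{|I|}\pi(B_I)/\pi(A^*)$ with respect to $\nu_u^{|I|}$. For $0\le l<t$,
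define
\[
q_l=\Ex\;\Pr_{v'\sim\pi_{B_{[l]}}}\big[f_{v'}(x_{l+1})=h_u(x_{l+1})\big].
\]

\emph{1. Some $q_l$ is small.} For each $I\subseteq[t]$, draw $v_I\sim\pi_{B_I}$ and
let $Z_I=\{j\notin I:f_{v_I}(x_j)=h_u(x_j)\}$. For each $Z\subseteq Z_I$, the
function $f_{v_I}$ realizes the labeling of $I\cup Z$ that equals $-h_u(x_j)$ on $I$
and $h_u(x_j)$ on $Z$. Different pairs $(I,Z)$ give different labeled subsets of
$[t]$. Applying the Sauer--Shelah lemma to each subset of $[t]$, we get
\[
\sum_{I\subseteq[t]}2^{|Z_I|}\le2^t\,(et/d)^d .
\]
By Jensen's inequality, the average of $|Z_I|$ over $I$ is at most
$d\log_2(et/d)$. By exchangeability, $\Ex|Z_I|=(t-|I|)\,q_{|I|}$ for $I\ne[t]$. The
average of $t-|I|$ is $t/2$, so some $l<t$ satisfies
\[
q_l\le\frac{2\log_2(1000e)}{1000}<\frac1{32}.
\]
Fix this $l$, and put $B=B_{[l]}$.

\emph{2. Most errors lie in $W_u(B)$.} By the definition of $W_u(B)$, we have
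$\Pr[x_{l+1}\notin W_u(B)]\le4q_l<1/8$. Let
\[
A'=\{v'\in B:\nu_u(R(v')\cap W_u(B))\ge\rho/4\}.
\]
This set satisfies (a). Given $v$ and $x_1,\dots,x_l$ with $v\notin A'$, the point
$x_{l+1}$ misses $W_u(B)$ with probability more than $1/2$. Thus
$\Pr[v\notin A']<1/4$. Since $v$ has conditional law $\pi_B$, it follows that
$\pi(A')\ge\pi(B)/2$ with probability more than $1/2$.

\emph{3. Mass and weight.} The set $B$ is contained in
$(\cdots(A_{x_1})_{x_2}\cdots)_{x_l}$. The formula for the density and $l$
applications of \eqref{eq:weight} give the first bound below. The second follows
from $\nu_u(\X)\le2\cdot6^p$:
\[
\Ex\frac{w(B)}{\pi(B)}\le\Big(\frac{2\Lambda\delta}\rho\Big)^l\frac{w(A)}{\pi(A^*)},
\qquad
\Ex\frac1{\pi(B)}\le\Big(\frac{4\cdot6^p}\rho\Big)^l\frac1{\pi(A^*)} .
\]
With probability at least $3/4$, neither random variable exceeds eight times its
bound. Choose an outcome for which this holds and $\pi(A')\ge\pi(B)/2$. Then (b)
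and (c) follow from $w(A')\le w(B)$, $\pi(A^*)>\pi(A)/2$, and $l<t$.
\end{proof}

\subsection{From a heavy ball to a cover}

\begin{prop}\label{prop:ball}
In the setting of Section~\ref{sec:tools}, put $L=p^2d\log(e/\eps)$. Some $\ell_p$
ball of radius $r+\eps$ has $\pi$-mass at least $e^{-CL}$.
\end{prop}

\begin{proof}
Let $\kappa=e^{-3KL}$, where $K$ is a universal constant chosen below. Suppose, for
a contradiction, that every ball of radius $r+\eps$ has mass at most
$\frac\eps2\,4^{-10d}\kappa$. If $\pi(B)\ge4^{-10d}\kappa$, then every $c\in\R^n$
satisfies
\[
\Ex_{v\sim\pi_B}\|v-c\|_p^p\ge(1-\eps/2)(r+\eps)^p\ge(1-\eps/2)(1+\eps)\,r^p\ge r^p .
\]
So \eqref{H} holds.

We construct a decreasing sequence of nonempty sets $A$, starting with $A=V$,
$u=0$, and $\delta=1$. At the start of each phase, $e_u(v)\le\delta$ for all
$v\in A$. We stop when $\delta\le\eps^p$. In describing a phase, we assume that
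every set produced has mass at least $\kappa$. This is verified afterwards.

\emph{Locating steps.} Start with $U=\emptyset$ and $\rho=\delta$. Apply
Lemma~\ref{lem:locate} and replace $(A,U,\rho)$ by $(A',\,U\cup W_u(B),\,3\rho/4)$.
Do this $\lceil8p\rceil\le9p$ times. Throughout, $\rho\ge14^{-p}\delta$. Each set
$B$ contains the corresponding $A'$, so it is wide and Lemma~\ref{lem:wide} applies
to it. At the end,
\[
\nu_u(U)\le18p\cdot100^p\delta,\qquad
\nu_u(D_u(v)\setminus U)\le(3/4)^{8p}\delta\le\tfrac124^{-p}\delta
\quad\text{for all }v\in A.
\]

\emph{Correction step.} Apply the upper bound of Theorem~\ref{thm:partial} to the
functions $f_v$ on $U$, with the normalized restriction of $\nu_u$ and with
$\beta=(36p\cdot400^p)^{-1}$. (If $\nu_u(U)=0$, any one function on $U$ will do.)
We obtain $e^{O(p^2d)}$ functions on $U$ such that each $f_v$ is opposite to one of
them on a set of $\nu_u$-measure at most $\frac124^{-p}\delta$. Choose the function
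$h$ that serves the largest mass in $A$, and replace $A$ by the vectors it serves.
Extend $h$ by $h_u$ outside $U$. Then $\nu_u(f_v=-h)\le4^{-p}\delta$ for all
$v\in A$. Lemma~\ref{lem:center} gives a new center with excess at most
$2^{-p}\delta$ on $A$. Replace $\delta$ by $2^{-p}\delta$, and begin the next phase.

\emph{Accounting.} There are $\lceil\log_2(1/\eps)\rceil$ phases. Write
$Q(A)=w(A)/\pi(A)$. We have the following estimates, with constants that do not
depend on $\kappa$.
\begin{itemize}
\item Initially $Q(V)\le e^{O(L)}$, by Lemma~\ref{lem:weight}.
\item A locating step multiplies $Q$ by at most
$32(2\Lambda\cdot14^p)^t=e^{O(pd)}$, by Lemma~\ref{lem:locate}(c). A correction step
multiplies it by at most $e^{O(p^2d)}$, since $w$ is monotone. The product of these
factors over all phases is $e^{O(L)}$.
\item Any single step divides $\pi(A)$ by at most $e^{O(L)}$. For a locating step,
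this follows from Lemma~\ref{lem:locate}(b) and $\rho\ge(\eps/14)^p$.
\end{itemize}
Choose $K$ so that each of the three bounds $e^{O(L)}$ is at most $e^{KL}$.

Suppose that all sets up to the current set $A$ have mass at least $\kappa$. Then
$Q(A)\le e^{2KL}$ and $w(A)\ge1$, so in fact $\pi(A)\ge e^{-2KL}$. By the third
estimate, the next set has mass at least $e^{-3KL}=\kappa$. This verifies our
assumption by induction.

The final set has mass at least $\kappa$ and excess at most $\eps^p$, so it lies in
a ball of radius $r+\eps$. This is a contradiction. Hence some ball has mass more
than $\frac\eps2\,4^{-10d}\kappa\ge e^{-CL}$.
\end{proof}

The next lemma adapts the rounding argument of \cite{AHMW26} to $\ell_p$.

\begin{lemma}\label{lem:round}
Let $V\subseteq[-1,1]^n$ be finite, and let $\eps\in(0,1)$. If every distribution on
$V$ gives mass at least $a>0$ to some $\ell_p$ ball of radius $R$, then
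$N_p(V,R+\eps)\le C(8/\eps)^{2p}a^{-1}\log(e/a)$.
\end{lemma}

\begin{proof}
By clipping, we may take all centers in $[-1,1]^n$. Balls cut out finitely many
subsets of $V$. So the minimax theorem gives a finitely supported distribution on
centers $u$ such that $\Pr_u[\|v-u\|_p\le R]\ge a$ for each $v\in V$. On its
support, let $g_v(u)$ be $+1$ if $\|v-u\|_p\le R$, be $-1$ if $\|v-u\|_p>R+\eps$,
and be $\star$ otherwise. By Lemma~\ref{lem:net}, it suffices to show that
$\{g_v\}$ has VC dimension at most $(8/\eps)^{2p}$.

Suppose that $u^1,\dots,u^k$ are shattered. For each $\sigma\in\{-1,+1\}^k$, some
$v\in V$ satisfies $\sigma_j(\|v-u^j\|_p^p-R^p-\eps^p/2)\ge\eps^p/2$ for all $j$.
Write $|v_i-u^j_i|^p=|1+u_i^j|^p+\int_{-1}^{v_i}\psi_{ij}(z)\,dz$, where
$|\psi_{ij}|\le p2^{p-1}$. For uniform $\sigma$, the terms that do not depend on $v$
have mean zero, so
\[
\frac{k\eps^p}2\le\Ex_\sigma\max_{v\in V}\sum_j\sigma_j\|v-u^j\|_p^p
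\le\frac1n\sum_i\int_{-1}^1\Ex_\sigma\Big|\sum_j\sigma_j\psi_{ij}(z)\Big|\,dz
\le p2^p\sqrt k .
\]
Thus $\sqrt k\le(8/\eps)^p$.
\end{proof}

\subsection{Main Result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} If $d=0$, each coordinate of $V$ ranges over an interval of
length at most $\gamma$, and one ball suffices. Otherwise, choose a finite subset
$V_0\subseteq V$ that is $\eps$-dense in $V$ and has $\fat_\gamma(V_0)=d$. By
Proposition~\ref{prop:ball}, every distribution on $V_0$ with full support gives
mass at least $e^{-CL}$ to a ball of radius $\gamma/2+\eps$. By continuity, so does
every distribution on $V_0$. Lemma~\ref{lem:round} now gives
\[
\log N_p(V,\gamma/2+3\eps)\le\log N_p(V_0,\gamma/2+2\eps)\le Cp^2d\log(e/\eps).
\]
Replace $\eps$ by $\eps/3$.

\medskip\noindent
\emph{Lower bound (i).} Since $\|\cdot\|_1\le\|\cdot\|_p$, it suffices to treat
$p=1$. Let $M=\lfloor1/(12\eps)\rfloor$ and $a=(\gamma/2-\eps)_+$. Index the
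coordinates by $[d]\times[M]\times[T]$, where $T$ is large, so that $n=dMT$. For
$s\in[M]^d$, let $z^s$ equal $1/2$ at the coordinates $(j,s_j,\cdot)$ and $-1/2$
elsewhere. Put
\[
V=\{z^s+a\sigma: s\in[M]^d,\ \sigma\in\{-1,+1\}^n\}.
\]
As $2a<\gamma\le1$, the family $V$ $\gamma$-shatters exactly the sets shattered by
the binary class $\{z^s\}$. Hence $\fat_\gamma(V)=d$.

Consider a cover of radius $\gamma/2+\eps\le a+2\eps$. We may assume that it has at
most $M^d$ centers. For fixed $s$ and $u$ and uniform $\sigma$, the distance
$\|z^s+a\sigma-u\|_1$ is an average of $n$ independent terms, each with range at
most $1/2$. Its mean is $a+g(s,u)$, where
$g(s,u)=\frac1n\sum_i(|z^s_i-u_i|-a)_+$. If $g(s,u)>3\eps$, then by Hoeffding's
inequality $u$ covers at most an $e^{-8\eps^2n}$ fraction of the choices of
$\sigma$. For large $T$, this is less than $M^{-d}$. So each $s$ has a center $u$
with $g(s,u)\le3\eps$.

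If $s$ and $s'$ have the same such center and differ in $\Delta$ places, then
\[
6\eps\ge g(s,u)+g(s',u)\ge\frac{2\Delta T}{n}(1-2a)\ge\frac\Delta{dM}.
\]
Hence $\Delta\le d/2$, and one center serves at most $2^dM^{d/2}$ values of $s$. The
cover therefore has at least $(M/4)^{d/2}$ centers, which proves (i).

\medskip\noindent
\emph{Lower bound (ii).} Take the class from the lower bound in
Theorem~\ref{thm:partial}, with $\beta=(5/6)^p$. Form $V$ by replacing the values
$\pm1$ by $\pm0.9\gamma$ and $\star$ by $0$. Only the two nonzero values differ by
$\gamma$ or more, so $\fat_\gamma(V)=d$. If $\|v-u\|_p\le3\gamma/4$, then
$|v_i-u_i|\ge0.9\gamma$ on at most a $\beta$ fraction of the coordinates. So the
sign vectors of the centers of any cover, with zeros read as $+1$, form a
$\beta$-disambiguation. Their number is at least $e^{cp^2d}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
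We may assume that the integral is finite. Then $\fat_t(V)=0$ for large $t$, so $V$
is bounded. Put $b=8/\eta$, $\eps=\gamma/b$, and $t_j=\eps\,b^{2^j}$, so that
$t_0=\gamma$. Passing to a subset, or clipping each coordinate to an interval, does
not increase any fat-shattering dimension.

Let $j\ge1$, and let $V'$ be obtained from $V$ by such operations. Suppose that $V'$
lies in an $\ell_\infty$ ball of radius $t_{j+3}$. Apply Theorem~\ref{thm:main},
rescaled, with exponent $2p$, scale $t_j$, and additional radius $t_j/2$. Since
$\log(2e\,t_{j+3}/t_j)\le15\log(t_j/t_{j-1})$, we get
\[
\log N_{2p}(V',t_j)\le Cp^2\,\fat_{t_j}(V)\log\frac{t_j}{t_{j-1}}
\le Cp^2\int_{t_{j-1}}^{t_j}\fat_t(V)\,\frac{dt}t .
\]
Split $V'$ according to this cover. In the part with center $u$, clip each
coordinate to $[u_i-t_{j+2},u_i+t_{j+2}]$. As $(|z|-h)_+\le z^2/h$ for $h>0$, this
moves a vector $v$ in $\ell_p$ by at most
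\[
\|v-u\|_{2p}^2/t_{j+2}\le t_j^2/t_{j+2}=\eps\,b^{-2^{j+1}} .
\]
Each clipped part satisfies the hypothesis with $j-1$ in place of $j$.

Start from a sufficiently large $j$ and continue down to $j=1$. Each vector moves by
at most $\eps$ in total. The logarithm of the number of parts is at most
$Cp^2\int_\gamma^\infty\fat_t(V)\,dt/t$, and each part lies in an $\ell_\infty$ ball
of radius $t_3=\eps b^8$. By Theorem~\ref{thm:main}, each part has an $\ell_p$ cover
of radius $\gamma/2+\eps$ and entropy at most $Cp^2\fat_\gamma(V)\log(eb^8)$.
Together these centers cover $V$ at radius $\gamma/2+2\eps\le(1+\eta)\gamma/2$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:pack}]
By Theorem~\ref{thm:main}, $V$ is covered by $(e/\eps)^{Cd}$ Euclidean balls of
radius $R=\gamma/2+\eps/2\le3/2$. The mean squared distance between distinct members
of a set of $k\ge2$ points in such a ball is at most $2R^2k/(k-1)$. On the other
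hand,
\[
(\gamma/\sqrt2+\eps)^2\ge(\sqrt2R+\eps/4)^2\ge2R^2(1+\eps/5).
\]
So each ball contains at most $1+5/\eps$ points of the separated set.
\end{proof}

\end{document}
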